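# Stein's Paradox for Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched OLS (BOLS) protects inference on bandit data against drift in the baseline reward by comparing arms only within batches. We ask whether the comparisons between batches can be used at no risk. With predetermined allocations they cannot: the efficient BOLS estimator of the margin is admissible. We prove that in the Gaussian batch model, under clipped Thompson Sampling, ε-greedy or UCB, this estimator is admissible **if and only if there are at most three batches**. From four batches on, another estimator of this single scalar has strictly smaller mean squared error for every margin and every baseline sequence. For a drift-adjusted ε-greedy algorithm we construct such estimators explicitly, and show that they can reduce the error under stationarity by an arbitrarily large factor.

## 1 Introduction

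Suppose an online course uses a bandit algorithm to allocate students between two teaching strategies, updating once a week. Engagement changes from week to week, and so does the share of students who receive each strategy. The pooled difference in means therefore confounds the *margin*, the difference in expected rewards, with the change in baseline. The BOLS method of Zhang, Janson and Murphy [1] avoids this by estimating the margin separately in each batch.

This protection discards information. If the allocation to one arm rises from 10% to 90% and the average reward rises with it, BOLS makes no use of that fact. The loss appears unavoidable, since some baseline sequence would explain any pattern of batch averages.

However, [1] also shows that action selection probabilities do not concentrate when the arms are nearly tied. There this is the reason that OLS is non-normal. We observe that it has a second consequence: a fixed baseline sequence cannot reliably imitate a random allocation. This suggests a question. *Is there an estimator that is never worse than BOLS, whatever the drift, and is sometimes better?*

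**Our first contribution is an exact answer for the standard algorithms: such an estimator exists if and only if the experiment has at least four batches.** The result covers all three algorithms studied in [1], at every fixed clipping level. Under ε-greedy and UCB, the estimator being beaten is a scalar maximum likelihood estimator that is exactly normal and unbiased, with constant variance.

**Our second contribution is to show that the improvement can be large.** For ε-greedy driven by the BOLS estimate, with many batches and light exploration, we construct an estimator that beats BOLS under every drift. When there is no drift and the margin is small, its risk is an arbitrarily small fraction of the BOLS risk.

## 2 Related Work

**Inference after Batched Experiments.** Hirano and Porter [2] derive the Gaussian limit experiment for batched bandits and compare BOLS with power envelopes. Chen and Andrews [3] find optimal conditional procedures and identify extraneous noise in the BOLS statistic. These comparisons assume stationary means, whereas we require an improvement under every baseline sequence.

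**Time Trends.** Korn and Freidlin [4] argue that protection against time trends makes response-adaptive trials inevitably inefficient. Recovering information between blocks goes back to Yates [5], who models the block effects as random. We place no model on them.

**Admissibility.** The closest result is Brown's ancillarity paradox [6]: the least squares intercept is inadmissible given two or more random Gaussian covariates with known distribution. Spiess [7] obtains a related improvement for a treatment coefficient with at least three controls. In both, the design is exogenous and stays random at every parameter value. Here the design is a function of the rewards, and its law depends on the unknown parameters. It is nearly deterministic except in thin layers around ties.

A threshold at dimension four also occurs in Berger's work on one coordinate of a location vector [8]. Our model lacks the translation invariance used there. Our proofs use Blyth's method [9] and Stein's necessary condition [10], and are guided by Brown's connection between admissibility and recurrence [11].

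For adaptive data, Adusumilli, Gu and Tao [12] study shrinkage across many experiments and caution that Stein's classical guarantee does not carry over. Imbens, Qin and Wager [13] study admissibility of designs. We know of no earlier result that decides the admissibility of a drift-robust estimator on bandit data.

## 3 Problem Formulation

**Setup and Notation.** There are two arms and $T$ batches of size $n$. Batch $t$ gives a fraction $\pi_t$ of its pulls to arm 1. Rewards are Gaussian with known variance $\sigma^2$, and we measure them in units of $\sigma/\sqrt n$. The arm means in batch $t$ are $b_t\pm\Delta/2$. The margin $\Delta$ and the baselines $b=(b_1,\dots,b_T)$ are arbitrary unknown constants. Write
$$x_t=\pi_t-\tfrac12,\qquad w_t=\pi_t(1-\pi_t),\qquad W_t=\sum_{s\le t}w_s,\qquad W=W_T .$$
The difference in arm averages $D_t$ and the overall average $Y_t$ of batch $t$ satisfy
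$$D_t=\Delta+\zeta_t/\sqrt{w_t},\qquad Y_t=b_t+x_t\Delta+\xi_t, \tag{1}$$
where all $\zeta_t,\xi_t$ are independent standard normals. All our results concern model (1). It is exact in the setting above, and it is the standard large-batch limit experiment for more general rewards [2, 3].

The per-batch BOLS estimators are the $D_t$. We study their efficient combination
$$\hat\Delta=W^{-1}\sum_{t=1}^T w_tD_t ,$$
which is the maximum likelihood estimator and equals OLS with a fixed effect for each batch. The test statistic in [1] uses weights $\sqrt{w_t}$ instead. Under ε-greedy and UCB the $w_t$ are deterministic, so both combinations are exactly normal and unbiased, and $\hat\Delta\sim N(\Delta,1/W)$ is the harder one to beat.

The risk of an estimator $\delta$ is $\mathbb E(\delta-\Delta)^2$. An estimator is *admissible* if no other has risk at most as large for all $(\Delta,b)$ and smaller for some. Estimators may use knowledge of the algorithm.

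**Bandit Algorithms.** Fix $\varepsilon\in(0,\frac12)$ and put $a=\frac12-\varepsilon$.

**Condition 1 (Clipping and shift invariance).** We have $\pi_1=\frac12$. Each $\pi_{t+1}\in[\varepsilon,1-\varepsilon]$ is a measurable function of $(D_s,Y_s)_{s\le t}$ that is unchanged when one constant is added to all the $Y_s$.

**Condition 2 (Saturation).** There are $\kappa\in[0,1]$ and $\tau\ge0$ such that $x_{t+1}=a\operatorname{sgn}S_t$ whenever $|S_t|>\tau$, where
$$S_t=\sum_{s\le t}w_sD_s+\kappa\sum_{s\le t}(x_s-\bar x_t)Y_s,\qquad \bar x_t=t^{-1}\sum_{s\le t}x_s .$$

For $\kappa=1$, the pooled OLS estimate after $t$ batches is $S_t/I_t$, where $I_t=W_t+\sum_{s\le t}(x_s-\bar x_t)^2\le t/4$. Both conditions therefore hold for:

- ε-greedy, which gives the trailing arm the fraction $\varepsilon$;
- clipped UCB with a fixed confidence level, whose bonuses are bounded;
- Thompson Sampling with a flat prior, which clips $\Phi(S_t/\sqrt{I_t})$.

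Taking $\kappa=0$ gives *drift-adjusted* algorithms, which act on the running BOLS estimate.

## 4 Admissibility of the Batched OLS Estimator

### 4.1 Admissibility under Predetermined Allocations

We first record a classical fact, which accounts for the usual intuition.

**Proposition 1 (Fixed designs).** *If $\pi_1,\dots,\pi_T$ are non-random, then $\hat\Delta$ is admissible for every $T$.*

With a fixed design, then, any gain under stationarity is paid for under some drift.

### 4.2 Inadmissibility from Four Batches On

**Theorem 1 (Four-batch threshold).** *Assume Conditions 1 and 2. If $T\le3$, then $\hat\Delta$ is admissible. If $T\ge4$, there is an estimator $\delta$ such that*
$$\mathbb E(\delta-\Delta)^2<\mathbb E(\hat\Delta-\Delta)^2\qquad\text{for all }(\Delta,b)\in\mathbb R^{T+1}.$$

The idea is as follows. Given the allocation $x$, the batch averages cannot detect a change of $(\Delta,b)$ in the direction $(1,-x)$. Following [11], picture a diffusion on the parameter space that moves along these directions. Admissibility should correspond to its recurrence.

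Away from ties, $x$ is almost deterministic and the diffusion moves along a line. Near a tie two allocations are likely, and alternating between their directions moves it sideways. Three batches supply at most two sideways directions, which is too few for escape. With four batches there is an open cone of trajectories that each cross three ties, with independent sideways directions. Appendices B and C give direct proofs that do not rely on this picture.

## 5 Improving on the Batched OLS Estimator

In this section the algorithm is drift-adjusted ε-greedy, so $\kappa=\tau=0$. Put $m=\sqrt W\hat\Delta$ and $\mu=\sqrt W\Delta$, so that $m\sim N(\mu,1)$. The allocation $x$ is a function of $D$, and its conditional law given $m$ is free of the parameters.

### 5.1 An Explicit Dominating Estimator

For a linear map $L:\mathbb R^T\to\mathbb R^3$, define
$$X=Lx,\qquad Z=\sqrt W\,L(Y-x\hat\Delta),\qquad U=\operatorname{Cov}(X\mid m)^{-1}\big(X-\mathbb E[X\mid m]\big).$$
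Thus $Z$ summarizes the estimated baselines, and $U$ is the unexpected part of the allocation.

**Theorem 2 (Explicit improvement).** *Suppose $|X|\le1$, and $\operatorname{Cov}(X\mid m)\succeq\lambda I$ for $|m|\le1$, where $\lambda>0$. There are positive constants $\eta,\gamma,A,c$, depending only on $\lambda$, such that*
$$g=\eta\,\frac{\mathbf 1\{|m|\le1\}\,U^\top Z+\gamma\operatorname{sgn}(m)e^{-|m|}}{A^2+|Z|^2}$$
*satisfies, for all $(\Delta,b)$,*
$$\mathbb E(m+g-\mu)^2\le1-\frac{c\,e^{-|\mu|}}{1+W|Lb|^2+W\,\mathbb E|L\xi|^2}.$$

For any $T\ge4$ we may take $Lf=(f_2-f_1,f_3-f_1,f_4-f_1)$. Indeed, each of the eight values of $(x_2,x_3,x_4)$ has a conditional probability that is positive and continuous in $m$. So $\hat\Delta+g/\sqrt W$ dominates $\hat\Delta$.

The correction has the James–Stein form [14]. If the estimated baselines track the unexpected part of the allocation, it attributes some of that movement to the margin.

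### 5.2 Size of the Improvement

**Theorem 3 (Arbitrarily large gains).** *Fix $\rho,\alpha\in(0,1)$. If $\varepsilon$ is small enough and $T\varepsilon$ is large enough, the following hold.*

*(a) There is an estimator whose risk is strictly below that of $\hat\Delta$ for every $(\Delta,b)$. Its risk is at most $\rho$ times that of $\hat\Delta$ whenever $b_1=\dots=b_T$ and $|\mu|\le1/\rho$.*

*(b) There is an interval with coverage at least $1-\alpha-\rho$ for every $(\Delta,b)$ that is never longer than $\hat\Delta\pm z_{1-\alpha/2}/\sqrt W$. Whenever $b_1=\dots=b_T$ and $|\mu|\le1/\rho$, it is at most $\rho$ times as long with probability at least $1-\rho$.*

The construction uses pooled OLS when its residuals pass a CUSUM test for drift [15]. With a fixed design, a baseline proportional to $x$ would defeat this pretest. Here any given baseline is very unlikely to be nearly proportional to $x$. Theorem 2 pays for the small excess risk that remains. See Appendix D.

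## 6 Discussion

The non-concentration that invalidates the normal approximation for OLS also makes comparisons between batches usable under arbitrary drift. For the standard algorithms, four batches are necessary and sufficient for a uniform improvement.

Our results assume a known algorithm and baselines that do not react to the allocation. Theorem 1 is non-constructive in general, and we quantify the gain only for drift-adjusted ε-greedy. We have not evaluated the gain at practical values of $T$ and $\varepsilon$. The largest gain compatible with domination under Thompson Sampling remains open.

## A Preliminaries

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Strict Domination.** The data have an everywhere positive density under every parameter value. So if $\delta$ dominates $\hat\Delta$, strict convexity shows that $(\delta+\hat\Delta)/2$ has strictly smaller risk than $\hat\Delta$ at *every* parameter value.

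**Proof of Proposition 1:** On the line $b=-x\Delta$, the statistic $\hat\Delta\sim N(\Delta,1/W)$ is sufficient. It is admissible on that line by [9], so no estimator has strictly smaller risk everywhere. ∎

**The Likelihood.** In the rest of Appendices A–C we take $b_1=0$ and write $\theta=(\Delta,b_2,\dots,b_T)$. A generic point of $\mathbb R^T$ is $z=(z_1,\dots,z_T)$, and $u=z_1$. Define
$$v=(1,-x_2,\dots,-x_T),\qquad \hat\theta=(\hat\Delta,\,Y_2-x_2\hat\Delta,\dots,Y_T-x_T\hat\Delta).$$
As a function of $\theta$, the likelihood is proportional to the centered Gaussian density $\phi_\Sigma(\hat\theta-\theta)$, where
$$\Sigma=vv^\top/W+\operatorname{diag}(0,1,\dots,1).$$
The first row of $\Sigma$ is $v^\top/W$. Hence, for a finite compactly supported prior $\Pi$, the posterior mean $\delta_\Pi$ of $\Delta$ satisfies
$$\delta_\Pi-\hat\Delta=W^{-1}\,v\cdot\nabla\log(\Pi*\phi_\Sigma)(\hat\theta). \tag{2}$$
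The largest possible reduction in $\Pi$-integrated risk relative to $\hat\Delta$ is
$$\Gamma(\Pi)=\int\mathbb E_\theta(\delta_\Pi-\hat\Delta)^2\,d\Pi .$$

**Saturated Allocations.** For a sign pattern $\omega=(\omega_2,\dots,\omega_T)$, let $x^\omega=(0,a\omega)$, with corresponding $v_\omega$ and $\Sigma_\omega$. All patterns have the same $W_t$. For $1\le t<T$ define
$$\ell^\omega_t(z)=W_tu+\kappa\sum_{s=2}^t(x^\omega_s-\bar x^\omega_t)(z_s+x^\omega_su).$$
Under the fixed design $x^\omega$, the mean of $S_t$ is $\ell^\omega_t(\theta)$. This functional depends only on $\omega_2,\dots,\omega_t$ and $z_1,\dots,z_t$, and it satisfies $\ell^\omega_t(v_\omega)=W_t$. Define the convex, Lipschitz *penalty*
$$p_\omega(z)=\max_{t<T}\big(\omega_{t+1}\ell^\omega_t(z)\big)_- .$$
Choosing $\omega_{t+1}=\operatorname{sgn}\ell^\omega_t(z)$ successively, with $\operatorname{sgn}0=1$, gives the *greedy pattern* at $z$. Its penalty is zero.

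## B Admissibility with at Most Three Batches

The case $T=1$ follows from Proposition 1. We treat $T=3$. For $T=2$, delete the last coordinate and the second exponential in (4).

Let $f$ be Lipschitz with compact support. By (2), Jensen's inequality under the posterior, and $W\ge\frac14$,
$$\Gamma(f^2d\theta)\le64\int\mathbb E_\theta\big(v\cdot\nabla f(\theta)\big)^2d\theta. \tag{3}$$
Define $\Psi=(\Psi_2,\Psi_3)$ by
$$\Psi_2=z_2+a|u|,\qquad \Psi_3=z_3+a\big(|u|-2\min(|u|,u_*)\big),\qquad u_*=\frac{\kappa a(\Psi_2)_-}{2W_2}.$$
The map $z\mapsto(u,\Psi)$ is bi-Lipschitz and preserves volume. For the greedy pattern $\omega$ at $z$,
$$\ell_1=u/4,\qquad \ell_2^\omega=\operatorname{sgn}(u)\big(W_2|u|+\kappa a\Psi_2/2\big).$$
So $\omega_2=\operatorname{sgn}u$ and $\omega_3=\operatorname{sgn}(u)\operatorname{sgn}(|u|-u_*)$ almost everywhere. Differentiating gives $v_\omega\cdot\nabla\Psi_2=v_\omega\cdot\nabla\Psi_3=0$ almost everywhere.

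Under $\theta=z$, a first departure from $x^\omega$ in batch $t+1$ requires $\omega_{t+1}S_t\le\tau$. Until then, $S_t$ equals $\ell^\omega_t(z)$ plus a centered Gaussian of bounded variance. Therefore
$$\mathbb P_z(x\ne x^\omega)\le Ce^{-cu^2}+Ce^{-c(W_2|u|+\kappa a\Psi_2/2)^2}. \tag{4}$$
For fixed $\Psi$, the integral of (4) over $u$ is bounded uniformly in $\Psi$.

Take $f=\chi(u/\Lambda)F(\Psi)$ with $\Lambda\ge1$. Here $\chi$ and $F$ are Lipschitz, compactly supported and equal to one on the unit ball, and $\chi$ is fixed. The derivative of $F(\Psi)$ along $v$ vanishes unless $x\neq x^\omega$. So (3) and (4) give
$$\Gamma(f^2d\theta)\le\frac C\Lambda\int F^2+C\int|\nabla F|^2 .$$
In dimension at most two, a logarithmic cutoff $F$ makes the second term arbitrarily small. A large $\Lambda$ then does the same for the first.

All these priors have density one on a fixed neighborhood of the origin. An estimator with strictly smaller risk everywhere would therefore bound $\Gamma$ below by a positive constant. So $\hat\Delta$ is admissible. ∎

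## C Inadmissibility with Four or More Batches

By shift invariance, conditionally on $Y_1$ the data $(D,(Y_t-Y_1)_{t\ge2})$ follow model (1) with baselines $b_t-Y_1$ and with $Y_1$ replaced by $0$. Strict domination in this *reduced model* thus gives strict domination in the original one. We work in the reduced model, assume that $\hat\Delta$ is admissible, and derive a contradiction.

### C.1 Priors with Vanishing Energy

The first lemma is a form of Stein's condition [10]. We include a proof for completeness.

**Lemma 1.** *There are finitely supported measures $\Pi_j$ with $\Pi_j(\{0\})\ge1$ and $\Gamma(\Pi_j)\to0$.*

**Proof:** Otherwise, by homogeneity, there is $\gamma>0$ with $\Gamma(\Pi)\ge\gamma\Pi(\{0\})$ for all finitely supported $\Pi$. Put
$$r_\theta(\delta)=\mathbb E_\theta(\delta-\Delta)^2-\mathbb E_\theta(\hat\Delta-\Delta)^2+\gamma\mathbf 1\{\theta=0\}.$$
Then $\inf_\delta\int r_\theta(\delta)\,d\Pi\le0$ for every such $\Pi$. Each $r_\theta$ is convex. By finite-dimensional separation, the sets $\{\delta\in L^2(\mathbb P_0):r_\theta(\delta)\le h\}$, indexed by $\theta$ and $h>0$, have the finite intersection property.

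These sets are convex, and they are closed by Fatou's lemma. Those with $\theta=0$ are bounded. Weak compactness gives a common element, which dominates $\hat\Delta$. ∎

For a measure $\Pi$, write $M_\omega=\Pi*\phi_{\Sigma_\omega}$ and $\mathcal I_\omega=(v_\omega\cdot\nabla\sqrt{M_\omega})^2$.

**Lemma 2.** *There is a constant $C_0$ such that, for all finitely supported $\Pi$,*
$$\mathcal E(\Pi):=\sum_\omega\int e^{-C_0p_\omega^2}\,\mathcal I_\omega\,dz\le C\,\Gamma(\Pi).$$

**Proof:** On $\{x=x^\omega\}$, the density of the data agrees with its density under the fixed design $x^\omega$. Under that design, $\hat\theta\sim N(\theta,\Sigma_\omega)$ is independent of the residuals $D_t-\hat\Delta$, whose law is free of $\theta$. Hence
$$\mathbb P_\theta(x=x^\omega,\ \hat\theta\in dz)=K_\omega(z)\,\phi_{\Sigma_\omega}(z-\theta)\,dz,$$
where $K_\omega(z)$ is the probability, over the residuals, that the algorithm selects $x^\omega$ when $\hat\theta=z$. By (2),
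$$\Gamma(\Pi)\ge4W^{-2}\sum_\omega\int K_\omega\,\mathcal I_\omega .$$

Under the fixed design, $S_t=\ell_t^\omega(\hat\theta)+B_t$, where $B_t=\sum_{s\le t}w_s(D_s-\hat\Delta)$. The vector $(B_t)_{t<T}$ is a Brownian bridge observed at distinct interior times, so it is a nondegenerate Gaussian. If $\omega_{t+1}B_t>\tau+p_\omega(z)$ for all $t<T$, Condition 2 forces $x=x^\omega$. Thus $K_\omega\ge ce^{-C_0p_\omega^2}$. ∎

Far from ties, the energy controls $\Pi$ in essentially one direction. The next lemma extracts global control from it.

**Lemma 3.** *After rescaling and passing to a subsequence, the measures of Lemma 1 satisfy $\mathcal E(\Pi_j)\to0$ and*
$$(\Pi_j*\phi_I)(z)\le e^{|z|}\quad\text{for all }z, \tag{5}$$
*and they converge vaguely to $c_*$ times Lebesgue measure, for some $c_*>0$.*

**Proof:** We begin with a compactness fact. Measures satisfying (5) give mass at most $Ce^{|z|}$ to the unit ball at $z$. So a subsequence converges vaguely, and its Gaussian convolutions converge locally uniformly with all derivatives. Suppose the limit is nonzero and $\int\mathcal I_\omega\to0$ on every ball. Then the limiting $M_\omega$ is constant along $v_\omega$. By uniqueness of Laplace transforms, the limit measure is invariant under translation by $\mathbb Rv_\omega$.

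Let $F_j=\Pi_j*\phi_I$ and $V(z)=\sum_{t=1}^T2^{-t}|z_t|\le|z|$. The maximum of $F_je^{-V}$ is attained at some point $z^j$ and is at least $\phi_I(0)$. Rescale $\Pi_j$ so that this maximum is one. Then (5) holds and still $\mathcal E(\Pi_j)\to0$.

We claim that $(z^j)$ is bounded. If not, pass to a subsequence along which the first $t-1$ coordinates are bounded and the $t$-th tends to $+\infty$ or to $-\infty$. Consider
$$\Pi_j'=\Pi_j(z^j+\cdot)/F_j(z^j).$$
These measures satisfy (5), because $V$ is subadditive, and $(\Pi_j'*\phi_I)(0)=1$. Since $F_j(z^j)\ge1$, a subsequential limit is invariant along $v_\omega$ for each $\omega$ with $p_\omega(z^j)$ bounded. Passing to a further subsequence to fix the patterns, choose a vector $h$ as follows.

- If $t=1$, let $\omega$ be greedy at $z^j$ and take $h=\pm v_\omega$.
- If $t\ge2$, let $\omega,\omega'$ agree before position $t$, differ at position $t$, and continue greedily at $z^j$. Their penalties are bounded, because $\ell_1,\dots,\ell_{t-1}$ involve only bounded coordinates. Take $h=\pm(v_\omega-v_{\omega'})/(2a)$.

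In both cases $h_s=0$ for $s<t$, $|h_t|=1$, and $|h_s|\le1$ for $s>t$. Choose the sign of $h_t$ opposite to that of $z^j_t$. For large $j$,
$$V(z^j+h)-V(z^j)\le-2^{-t}+\sum_{s=t+1}^T2^{-s}=-2^{-T}.$$
Maximality gives $F_j(z^j+h)/F_j(z^j)\le\exp(-2^{-T})$. But invariance of the limit along $h$ makes this ratio tend to one. This proves the claim.

Since $(z^j)$ is bounded and $F_j(z^j)\ge1$, the $\Pi_j$ have a nonzero subsequential limit. It is invariant along every $v_\omega$, and these vectors span $\mathbb R^T$. ∎

### C.2 Three Ties with Independent Directions

Let $k=T-3$. Let $\omega^0,\dots,\omega^3$ equal $+1$ in positions $2,\dots,k$ and end, respectively, in
$$(-,+,-),\qquad(+,-,+),\qquad(+,+,-),\qquad(+,+,+).$$
The vectors $v_i=v_{\omega^i}$ lie in the four-dimensional space
$$E=\{z:\ z_s+au=0\text{ for }2\le s\le k\}.$$
For $i=1,2,3$, let $n_i$ be the restriction of $\ell^{\omega^i}_{k+i-1}/W_{k+i-1}$ to $E$. The patterns $\omega^{i-1}$ and $\omega^i$ agree through position $k+i-1$, so $n_i(v_{i-1})=n_i(v_i)=1$.

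Define linear maps $J_i:\mathbb R^3\to E$ by
$$J_1y=(0,\dots,0,y),\qquad J_{i+1}y=J_iy-n_{i+1}(J_iy)\,v_i ,$$
and define a basis of $\mathbb R^3$ by
$$d_1=-2a(1,-1,1),\qquad d_2=-2a(0,1,-1),\qquad d_3=-2a(0,0,1).$$

**Lemma 4.** *(a) $J_i$ is an isomorphism onto $\ker n_i$, and $J_id_i=v_i-v_{i-1}$.*

*(b) There is $y^*\ne0$ with the following property. For all $i$, all $\omega\in\{\omega^{i-1},\omega^i\}$ and all $t<T$, either $\ell^\omega_t|_E$ is a multiple of $n_i$, or $\omega_{t+1}\ell^\omega_t(J_iy^*)>0$.*

**Proof:** For all four patterns and $t\le k$, we have $\ell_t^\omega=W_tu$ on $E$. In particular $n_1=u$.

(a) The first claim follows by induction, because $v_i$ is transversal to both $\ker n_i$ and $\ker n_{i+1}$. The vector $v_i-v_{i-1}=J_1d_i$ vanishes in its first $k+i-1$ coordinates. So $n_1,\dots,n_i$ annihilate it, and $J_id_i=J_1d_i$.

(b) If $\kappa=0$, every functional is a multiple of $u$ and any $y^*\neq0$ works. Let $\kappa>0$ and $y^*=(-1,-N,0)$. Since $x_1=0$, we have $|\bar x_t^\omega|<a$, so $x^\omega_s-\bar x^\omega_t$ has sign $\omega_s$.

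- At $J_1y^*$, the functional $\ell^\omega_{k+1}$ has sign $-\omega_{k+1}$. This equals $\omega_{k+2}$ for $\omega^0$ and $\omega^1$. In particular $J_2y^*=J_1y^*+r_1v_1$, with $r_1>0$ independent of $N$.
- For large $N$, at both $J_1y^*$ and $J_2y^*$, the functional $\ell^\omega_{k+2}$ has sign $-\omega_{k+2}$. This equals $\omega_{k+3}$ for $\omega^0,\omega^1,\omega^2$. In particular $J_3y^*=J_2y^*+r_2v_2$ with $r_2>0$.
- At $J_2y^*$ and $J_3y^*$ we have $u>0$, which handles $t\le k$.
- For $\omega^2$ and $\omega^3$, we have $\ell^\omega_{k+1}(J_3y^*)=r_2W_{k+1}>0$.

In every remaining case the functional is a multiple of $n_i$. ∎

### C.3 Proof of Theorem 1 for $T\ge4$

Let $\Pi=\Pi_j$ be as in Lemma 3 and write $\mathcal E=\mathcal E(\Pi)$. Constants below do not depend on $j$ or on the scale $R\ge1$. By (5) and Cauchy–Schwarz,
$$\mathcal I_\omega(z)\le Ce^{|z|}. \tag{6}$$
By Fubini's theorem there is a point $o=o_j$ in the unit cube of coordinates $2,\dots,k$ (with $o=0$ if $T=4$) such that
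$$\sum_\omega\int_{o+E}e^{-C_0p_\omega^2}\,\mathcal I_\omega\le C\mathcal E. \tag{7}$$

Let $Q\not\ni0$ be a closed parallelepiped centered at $y^*$, with edges parallel to $d_1,d_2,d_3$. Take it small enough that the strict inequalities of Lemma 4(b) hold throughout $Q$. By homogeneity there are $c_1,C_1$ such that
$$p_\omega(o+J_iy+g)\le C_1(1+|n_i(g)|) \tag{8}$$
for $\omega\in\{\omega^{i-1},\omega^i\}$, $y\in RQ$, and $g\in E$ with $|g|\le c_1R$. Fix $\eta>0$ so small that
$$e^{C_0C_1^2(1+|r|)^2}\,e^{-r^2/(2\eta)}\quad\text{is bounded and integrable in }r. \tag{9}$$

**Step 1: A common smoothing at each tie.** Different patterns blur $\Pi$ with different covariances. We reconcile them by smoothing heavily along each tie and only slightly across it.

Write $\Sigma_{\omega^l}=\Sigma^{\rm pre}+\Sigma_l$, where $\Sigma^{\rm pre}$ is the identity on coordinates $2,\dots,k$, and $\Sigma_l=v_lv_l^\top/W+J_1J_1^\top$ is a covariance on $E$. The functional $n_i$ has the same variance $s_i^2$ under $\Sigma_{i-1}$ and $\Sigma_i$. Define
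$$\Xi_i=(s_i^2+\eta)v_iv_i^\top+J_i\Omega_iJ_i^\top,\qquad \Omega_3=\Lambda I,\qquad \Omega_i=\Omega_{i+1}+(s_{i+1}^2+\eta)d_{i+1}d_{i+1}^\top .$$

For $l\in\{i-1,i\}$, view $\Xi_i-\Sigma_l$ as a quadratic form on the linear functionals on $E$. Its value at $n_i$ is $\eta$. Its only term involving $\Lambda$ is $\Lambda J_iJ_i^\top$, which is nonnegative with kernel $\mathbb Rn_i$. So the form is positive definite for a large fixed $\Lambda$.

Let $G_{i,l}\sim N(0,\Xi_i-\Sigma_l)$, a random vector in $E$, and define $f_i>0$ on $\mathbb R^3$ by
$$f_i(y)^2=(\Pi*\phi_{\Sigma^{\rm pre}+\Xi_i})(o+J_iy)=\mathbb E\,M_{\omega^l}(o+J_iy+G_{i,l}),\qquad l\in\{i-1,i\}.$$

**Step 2: Variation along a tie.** Since $J_id_i=v_i-v_{i-1}$, Cauchy–Schwarz gives
$$(\partial_{d_i}f_i(y))^2\le2\sum_{l\in\{i-1,i\}}\mathbb E\,\mathcal I_{\omega^l}(o+J_iy+G_{i,l}).$$
Integrate over $y\in RQ$. By (6), the event $|G_{i,l}|>c_1R$ contributes at most $Ce^{-cR^2}$.

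For the complementary event, note that $n_i(G_{i,l})\sim N(0,\eta)$. When $y$ is distributed by Lebesgue measure on $\mathbb R^3$, the point $J_iy+G_{i,l}$ therefore has density proportional to $e^{-n_i^2/(2\eta)}$ on $E$. So (7), (8) and (9) give
$$\int_{RQ}(\partial_{d_i}f_i)^2\le C\mathcal E+Ce^{-cR^2}. \tag{10}$$

**Step 3: Variation between ties.** Let $i\in\{1,2\}$. Modulo $\mathbb Rv_i$ we have $J_{i+1}\equiv J_i$ and $v_{i+1}\equiv J_id_{i+1}$. By the definition of $\Omega_i$, the covariances $\Xi_i$ and $\Xi_{i+1}$ thus have the same image in $E/\mathbb Rv_i$. So we can couple $G=G_{i,i}$ and $G'=G_{i+1,i}$ with $G'-G\in\mathbb Rv_i$.

The segment $\mathsf s$ from $o+J_iy+G$ to $o+J_{i+1}y+G'$ is then parallel to $v_i$. By the triangle inequality in $L^2$ and Cauchy–Schwarz along $\mathsf s$,
$$(f_{i+1}(y)-f_i(y))^2\le C\,\mathbb E\Big[\operatorname{length}(\mathsf s)\int_{\mathsf s}\mathcal I_{\omega^i}\Big].$$
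After integration over $RQ$, the event $\max(|G|,|G'|)>c_1R$ contributes at most $Ce^{-cR^2}$, by (6). Otherwise the length is at most $CR$. By (8) and convexity, the penalty on $\mathsf s$ is then at most
$$C_1\big(1+\max(|n_i(G)|,|n_{i+1}(G')|)\big).$$
For fixed $G$, the map $(y,r)\mapsto o+J_iy+G+rv_i$ is an affine bijection onto $o+E$. Applying (7) and then (9) gives
$$\int_{RQ}(f_{i+1}-f_i)^2\le CR\,\mathcal E+Ce^{-cR^2}. \tag{11}$$

**Step 4: Summing over scales.** Let $y$ be uniform on $RQ$. Obtain $y^{(i)}$ by resampling its $i$-th coordinate in the basis $d_1,d_2,d_3$. Then
$$\mathbb E\big(f_1(y)-f_1(y^{(i)})\big)^2\le2\,\mathbb E\big(f_i(y)-f_i(y^{(i)})\big)^2+8\,\mathbb E\big(f_1(y)-f_i(y)\big)^2 .$$
The volume of $RQ$ is proportional to $R^3$. The Efron–Stein inequality, the one-dimensional Poincaré inequality, (10) and (11) therefore yield
$$\operatorname{Var}f_1(y)\le\frac CR\sum_{i=1}^3\int_{RQ}(\partial_{d_i}f_i)^2+\frac C{R^3}\sum_{i=1}^2\int_{RQ}(f_{i+1}-f_i)^2\le\frac{C\mathcal E}R+Ce^{-cR^2}.$$

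Let $\bar f(R)$ be the mean of $f_1$ on $RQ$. Fix $q>1$ such that $Q\cap qQ$ has positive volume. Comparing $\bar f(R)$ and $\bar f(qR)$ with the mean over $RQ\cap qRQ$ gives
$$|\bar f(R)-\bar f(qR)|\le C\sqrt{\mathcal E/R}+Ce^{-cR^2}.$$
Since $\Pi$ has finite support, $\bar f(R)\to0$ as $R\to\infty$. Summing over $R,qR,q^2R,\dots$ gives
$$\bar f(R)\le C\sqrt{\mathcal E/R}+Ce^{-cR^2}.$$

Now fix $R$ and let $j\to\infty$. By Lemma 3, $\mathcal E\to0$ and $f_1\to\sqrt{c_*}$ locally uniformly. Hence $\sqrt{c_*}\le Ce^{-cR^2}$ for every $R\ge1$, which contradicts $c_*>0$. ∎

## D Explicit Improvements

Under drift-adjusted ε-greedy, $\xi$ is independent of $(m,x)$.

### D.1 Proof of Theorem 2

Condition on $\xi$. Put $\beta=\sqrt WL(b+\xi)$ and $\tilde m=m-\mu$, so that $Z=\beta-X\tilde m$. For $A\ge1$, let $q(z)=(A^2+|z|^2)^{-1}$ and $\psi(z)=zq(z)$ on $\mathbb R^3$. Direct calculation gives
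$$\operatorname{div}\psi\ge q,\qquad |\psi|^2+q^2\le q,\qquad |\nabla q|+|\nabla^2\psi|\le Cq/A,\qquad q(z+z')\le q(z)(1+|z'|)^2 .$$

Let $h=\mathbf 1\{|m|\le1\}$ and $s=\operatorname{sgn}(m)e^{-|m|}$, so that $g=\eta\,[hU^\top\psi(Z)+\gamma s\,q(Z)]$. On $\{h=1\}$,
$$|U|\le2/\lambda,\qquad\mathbb E[U\mid m]=0,\qquad\mathbb E[XU^\top\mid m]=I .$$
Also $\mathbb E[(h+|s|)(1+|\tilde m|)^5]\le Ce^{-|\mu|}$. For $\gamma\le1$, Taylor expansion at $\beta$ therefore gives
$$\eta^{-1}\mathbb E[\tilde mg]\le-\mathbb E[\tilde m^2h]\,q(\beta)+\gamma\,\mathbb E[\tilde ms]\,q(\beta)+\frac CAq(\beta)e^{-|\mu|},$$
and we also have $\mathbb Eg^2\le C\eta^2q(\beta)e^{-|\mu|}$.

Let $\phi$ be the standard normal density. Integration by parts gives
$$\mathbb E[\tilde ms]=2\phi(\mu)-\mathbb Ee^{-|m|}\le2\phi(\mu)-ce^{-|\mu|}.$$
Moreover, $\mathbb E[\tilde m^2h]\ge c_0\phi(\mu)$ for some $c_0\in(0,1]$. For $|\mu|\ge2$, this follows by integrating over the half of $[-1,1]$ nearer to $\mu$. For $|\mu|\le2$, it follows by compactness.

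Take $\gamma=c_0/2$, then $A$ large, then $\eta$ small. This yields
$$2\,\mathbb E[\tilde mg]+\mathbb Eg^2\le-c\,q(\beta)e^{-|\mu|}.$$
Finally, average over $\xi$ and use Jensen's inequality $\mathbb Eq(\beta)\ge(A^2+\mathbb E|\beta|^2)^{-1}$. ∎

### D.2 Proof of Theorem 3

It suffices to work along an arbitrary sequence with $\varepsilon\to0$ and $T\varepsilon\to\infty$. Then $W/T\to0$ and $\max_t|W_t/W-t/T|\to0$.

Identify vectors in $\mathbb R^T$ with step functions on $[0,1]$, and define the CUSUM seminorm by
$$\mathcal Cf(s)=\int_0^sf-s\int_0^1f,\qquad\|f\|=\sup_s|\mathcal Cf(s)|.$$
Note that $\|x\|\le\frac14$. Put $K=\sqrt W\|b\|$, $\nu=\sqrt W\|\xi\|$ and $r=(W/T)^{1/4}\le1$. Doob's inequality gives $\mathbb E\nu^4\le Cr^8$.

We can write $S_t/\sqrt W=B(W_t/W)$ and $m=B(1)$, where $B$ is Brownian motion with drift $\mu$. The zero set of $B$ has measure zero. So along any convergent sequence of drifts, under the obvious coupling,
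$$x\to\tfrac12\operatorname{sgn}B\quad\text{in }L^1[0,1],\text{ almost surely}. \tag{12}$$
The same holds conditionally on $m$, for bridges with convergent endpoints.

**Step 1: A uniform gain.** Take $Lf=(\mathcal Cf(\frac14),\mathcal Cf(\frac12),\mathcal Cf(\frac34))$. A Brownian bridge approximates any prescribed sign pattern on the four quarters with positive probability. So every limiting conditional covariance of $X$ is positive definite. By (12) and compactness of $[-1,1]$, Theorem 2 eventually applies with a fixed $\lambda$. Thus $\delta_2=m+g$ satisfies
$$\mathbb E(\delta_2-\mu)^2\le1-\frac{c\,e^{-|\mu|}}{1+K^2}. \tag{13}$$

**Step 2: The pretest.** Let $P$ be $\sqrt W$ times the pooled OLS estimate. Choose $\Lambda\ge1+1/\rho$ such that
$$\mathbb E\big[1+(m-\mu)^2;\ |m|>\Lambda\big]\le\rho/4\qquad\text{for }|\mu|\le1/\rho .$$
Define
$$\mathcal A=\big\{|m|\le\Lambda,\ |P|\le\Lambda,\ \|\sqrt WY-Px\|\le r\big\}.$$
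Let $\delta_1=P$ on $\mathcal A$, and $\delta_1=m$ otherwise.

Suppose $b$ is constant and $|\mu|\le1/\rho$. With $V=\sum_t(x_t-\bar x_T)^2$,
$$P-\mu=\frac{W(m-\mu)+\sqrt W\sum_t(x_t-\bar x_T)\xi_t}{W+V}.$$
By (12), every limit of $V/T$ is almost surely positive. Hence $P-\mu=O_p(r^2)$, and $\|\sqrt WY-Px\|\le|P-\mu|+\nu=O_p(r^2)$. Uniformly over these parameters, we obtain
$$\mathbb P(\mathcal A)\ge1-\rho/4-o(1),\qquad\mathbb E(\delta_1-\mu)^2\le\rho/4+o(1). \tag{14}$$

**Step 3: No baseline can imitate the allocation.** We claim that for every $\gamma>0$,
$$\sup_{\mu,b}\ \mathbb P\big(\mathcal A,\ |P-\mu|>\gamma\big)\to0. \tag{15}$$
Since $\mathbb P(|m|\le\Lambda)\to0$ as $|\mu|\to\infty$, it suffices to consider a convergent sequence of drifts, with arbitrary baselines.

The event $\nu>r$ has vanishing probability. Outside it, the event in (15) implies that $x$ lies in the non-random set
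$$\mathcal F=\big\{f:\ \|\sqrt Wb-sf\|\le2r\text{ for some real }s\text{ with }|s|\ge\gamma\big\}.$$
Let $x'$ be an independent copy of $x$. If both lie in $\mathcal F$, the triangle inequality gives
$$\min_{s^2+s'^2=1}\|sx-s'x'\|\le4r/\gamma .$$
By (12), the left side converges to the same expression for $\frac12\operatorname{sgn}B$ and $\frac12\operatorname{sgn}B'$, where $B'$ is an independent copy of $B$.

Almost surely, the planar Brownian motion $(B,B')$ spends positive time in all four open quadrants before time one. So no nontrivial linear combination of the two sign functions is constant, and the limit is positive. Therefore $\mathbb P(x\in\mathcal F)^2\to0$, which proves (15).

**Step 4: Paying for the excess risk.** Let $H=\mathbb E[(P-\mu)^2;\mathcal A]$, so that $\mathbb E(\delta_1-\mu)^2\le1+H$. On $\mathcal A$ we have $\nu\ge K-1-\Lambda-|\mu|$. Since $\nu$ is independent of $m$ and has bounded fourth moment,
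$$H\le(\Lambda+|\mu|)^2\ \mathbb P(|m|\le\Lambda)\ \frac{C(1+|\mu|)^4}{(1+K)^4}.$$
So $He^{|\mu|}(1+K^2)\to0$ as $|\mu|+K\to\infty$, uniformly along our sequence. On bounded sets of $(\mu,K)$, (15) gives $H\le\gamma^2+o(1)$ for every $\gamma>0$. Together these give
$$\sup_{\mu,b}\ He^{|\mu|}(1+K^2)\to0. \tag{16}$$

For (a), take
$$\delta=\big[(1-\rho/2)\,\delta_1+(\rho/2)\,\delta_2\big]/\sqrt W .$$
By convexity, (13) and (16), eventually $W\,\mathbb E(\delta-\Delta)^2<1$ for all $(\Delta,b)$. For constant $b$ and $|\mu|\le1/\rho$, (13) and (14) bound this quantity by $3\rho/4+o(1)$.

For (b), report $(P\pm\rho z_{1-\alpha/2})/\sqrt W$ on $\mathcal A$, and $(m\pm z_{1-\alpha/2})/\sqrt W$ otherwise. By (15), the non-coverage probability is at most $\alpha+o(1)$, uniformly in $(\Delta,b)$. The claim about length follows from (14). ∎
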